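# An Error Floor for Tag Analysis in Sparse Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the sparse factor analysis (SPARFA) model of Lan, Waters, Studer, and Baraniuk can reveal which question tags make up each latent concept. We take the numbers of tags and concepts to be fixed and all parameters to be bounded. The answer depends on the *Hall ratio* $h$ of the tag–concept graph, which is the least number of tags per concept over all sets of concepts. Assume that $h>1$. For the logit link and almost every choice of weights on the graph, we prove that every estimator has worst-case error at least $\exp(-q^{h+o(1)})$ when each learner answers at most $q$ questions, however many learners and questions there are. The exponent $h$ is exact. If $N$ learners with non-degenerate knowledge answer all $Q$ questions and the tag matrix is well conditioned, then a minimum-distance estimator recovers the column space of the tag–concept matrix with error $N^{-1/2+o(1)}+\exp(-Q^{h-o(1)})$. In this setting, nearly parametric accuracy becomes possible at $Q=(\log N)^{1/h+o(1)}$ questions. For the probit link we prove a weaker lower bound, for questions with one tag and zero intrinsic difficulty.

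## 1. Introduction

An online course can enroll an almost unlimited number of learners, but it can ask each of them only a limited number of questions. The knowledge of any one learner therefore remains uncertain. One might hope that this uncertainty averages out, so that a large enough class reveals the structure of the course exactly. This paper measures how far that hope is justified.

### 1.1 The Promise of Tag Analysis

SPARFA (Lan et al., 2013) explains a binary gradebook by a sparse, non-negative question–concept matrix $\mathbf W$, a knowledge matrix $\mathbf C$, and a vector $\boldsymbol\mu$ of intrinsic difficulties. To give the concepts a meaning, Section 5 of that paper postulates the factorization $\mathbf W=\mathbf T\mathbf A$. The binary matrix $\mathbf T$ lists the tags that an instructor has attached to each question. The sparse, non-negative matrix $\mathbf A$ describes each concept as a mixture of tags.

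The size of $\mathbf A$ does not grow with the class or with the question bank, so it looks like the easiest part of the model to estimate. Lan et al. rely on low dimension, sparsity, and non-negativity to make estimation well-posed. Their theorems concern the algorithms, and they leave open how much accuracy a better algorithm could deliver.

### 1.2 The Error Floor and the Hall Ratio

We show that there is an *error floor* that no algorithm and no class size can remove. For the logit link and almost all weights, we find its exponent.

The exponent comes from a count. A learner who answers $q$ questions is summarized by the number of correct answers under each tag. If a set of $t$ concepts involves $n$ tags, these numbers take up to about $q^n$ values. The data thus impose about $q^n$ linear constraints on a knowledge distribution in $t$ variables, and polynomials of degree about $q^{n/t}$ have enough coefficients to meet them. The set with the smallest ratio $n/t$ is the cheapest place to hide a change in $\mathbf A$.

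Section 2 gives the model. Section 3 constructs different tag–concept matrices that generate exactly the same distribution of gradebooks. Section 4 gives an estimator that attains the exponent of the resulting lower bound. Section 5 works out examples, Section 6 credits the techniques we use, and Section 7 concludes. The proofs are in four appendices.

## 2. Statistical Model for Tagged Questions

### 2.1 Model for the Graded Responses

There are $N$ learners, $Q$ questions, $M$ tags, and $K$ concepts. Question $i$ has a known tag vector $\mathbf t_i\in\{0,1\}^M$, which is row $i$ of $\mathbf T$. Learner $j$ has an unknown knowledge vector $\mathbf c_j\in\mathbb R^K$, which is column $j$ of $\mathbf C$. For $(i,j)$ in a given set $\Omega_{\rm obs}$, we observe independent responses

$$Y_{i,j}\sim \mathit{Ber}\big(\Phi(\mathbf t_i^T\mathbf A\mathbf c_j+\mu_i)\big).\tag{1}$$

Except in Theorem 3 and its proof, $\Phi(x)=1/(1+e^{-x})$ is the inverse logit link.

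Fix a bipartite graph $\Gamma$ between tags and concepts, and let $\Gamma(S)$ be the set of tags adjacent to a set $S$ of concepts. The *Hall ratio* is

$$h=\min_{S\ne\emptyset}\frac{|\Gamma(S)|}{|S|}.$$

We fix a minimizing set $S_*$, call it the *bottleneck*, and write $\mathcal N=\Gamma(S_*)$.

### 2.2 Assumptions and Performance Measure

Fix $b\ge1$ and $0<\gamma\le1/4$. We make three assumptions throughout.

- **(B1) Redundant tags.** The graph $\Gamma$ is fixed and $h>1$. That is, every non-empty set of concepts involves more tags than it has members.
- **(B2) Boundedness.** Tag–concept matrices have entries in $[0,1]$. Difficulties and knowledge values lie in $[-b,b]$.
- **(B3) Diverse learners.** The sample covariance matrix of $\mathbf c_1,\dots,\mathbf c_N$ is at least $\gamma\mathbf I$.

The phrase *almost every* $\mathbf A$ refers to Lebesgue measure on the entries indexed by $\Gamma$, with all other entries equal to zero.

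Let $\Pi_{\mathbf A}$ be the orthogonal projection onto the column space of $\mathbf A$. We measure error by

$$E(\widehat{\mathbf A},\mathbf A)=\|\Pi_{\widehat{\mathbf A}}-\Pi_{\mathbf A}\|\le1 .$$

This measure ignores every invertible mixing of the concepts, so our lower bounds are unrelated to the usual ambiguities of scale, order, and rotation. Conversely, suppose that each concept has a known tag of its own. Then the column space has a unique basis that equals the identity on those $K$ rows. This basis depends smoothly on the space and equals $\mathbf A$ up to column scaling, so in that case our upper bounds also apply to the tag percentages that SPARFA reports.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The letter $L\ge1$ denotes a constant that may grow from line to line. It depends only on $\mathbf A$, $b$, $\gamma$, and the constant $\kappa$ of Section 4.

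## 3. Lower Bound: Indistinguishable Tag–Concept Matrices

### 3.1 Problem Formulation

Suppose that each learner answers at most $q$ questions. Apart from this, $N$, $Q$, $\mathbf T$, $\boldsymbol\mu$, and $\Omega_{\rm obs}$ are arbitrary.

Let $g$ be the uniform density on $[-b,b]^K$. We say that $\mathbf A'$ *imitates* $\mathbf A$ if there are probability densities $g_1,\dots,g_N$ with $|g_j-g|\le e^{-q}g$ such that the following two experiments give the gradebook the same distribution:

1. Draw the $\mathbf c_j$ independently from $g$, and apply (1) with $\mathbf A$ and $\boldsymbol\mu$.
2. Draw the $\mathbf c_j$ independently from $g_j$, and apply (1) with $\mathbf A'$ and $\boldsymbol\mu$.

In our constructions, learners who answer the same questions receive the same density.

### 3.2 Error Floor for the Logit Link

**Theorem 1 (Exact imitation).** *For almost every $\mathbf A$ there is a constant $L$ with the following property. Suppose that each learner answers at most $q$ questions, where $q\ge L$. If $\mathbf A'\in[0,1]^{M\times K}$ agrees with $\mathbf A$ outside the rows $\mathcal N$ and*

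$$\|\mathbf A'-\mathbf A\|_\infty\le\exp(-Lq^h\log^4q),$$

*then $\mathbf A'$ imitates $\mathbf A$.*

The matrix $\mathbf A'$ may have the same support as $\mathbf A$, or it may contain additional edges. The first possibility yields a lower bound in the original model, where $\mathbf C$ is deterministic.

**Corollary 2 (Error floor).** *For almost every $\mathbf A$ and all $q,N\ge L$, there is a matrix $\mathbf A'$ with the same support, differing from $\mathbf A$ in one entry and by at most $q^{-h}$, for which the following holds. If each learner answers at most $q$ questions, then every estimator has expected error at least*

$$\exp(-Lq^h\log^4q)$$

*at one of $\mathbf A$ and $\mathbf A'$, for some $\mathbf C$ satisfying (B2) and (B3).*

The bound holds even if the estimator is told the graph, the difficulties, and all but one of the weights. Sparsity and non-negativity therefore cannot remove it. Both results are proved in Appendix B.

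### 3.3 Error Floor for the Probit Link

A floor also exists for the other link function that SPARFA uses. The proof is in Appendix C.

**Theorem 3 (Imitation for the probit link).** *Let $\Phi$ be the standard normal distribution function, let every question have exactly one tag, and let $\boldsymbol\mu=\mathbf 0$. Fix a concept with $d$ tags. For almost every $\mathbf A$, Theorem 1 holds with $\mathcal N$ replaced by these $d$ tags and with the radius replaced by $\exp(-q^{2d+2})$.*

We do not claim that this exponent is sharp.

### 3.4 Related Work on Non-Identifiability

Estimation with one nuisance vector per learner is an incidental parameter problem (Neyman and Scott, 1948). In the Rasch model, conditioning on the total score removes the nuisance exactly (Andersen, 1970). Haberman (2005) showed that identifiability problems appear in two- and three-parameter logistic models when the ability distribution is unrestricted.

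The closest work is by Cui and Xu (2026). They offset small changes in item parameters by perturbing the latent distribution, even while preserving finitely many of its moments. Theorem 1 uses the same kind of compensation. Its contribution is the *size* of the change that can be hidden in the tag model, with an exponent that Section 4 shows to be optimal.

## 4. Upper Bound: Minimum-Distance Tag Analysis

### 4.1 Problem Formulation

We now add an assumption on the design.

- **(B4) Coverage.** All responses are observed, and $\mathbf T^T\mathbf T\succeq\kappa Q\,\mathbf I$ for a fixed $\kappa>0$.

Put $\kappa'=\kappa/(M2^{M+2})$. Tag vectors that occur fewer than $2\kappa'Q$ times contribute at most $\kappa Q/2$ in norm to $\mathbf T^T\mathbf T$. The remaining tag vectors therefore span $\mathbb R^M$. Choose $M$ independent ones as the rows of a matrix $\mathbf T_0$.

For $q\le\kappa'Q$, the *subtest of order $q$* consists of $2q$ questions for each row of $\mathbf T_0$. Given a distribution $G$ on $[-b,b]^K$, let $P_q(\mathbf A,\boldsymbol\mu,G)$ be the distribution of the subtest responses of a learner drawn from $G$.

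### 4.2 The Estimator

The estimator has three steps.

1. Set $q=\lfloor\min\{\kappa'Q,\ \log N/\log\log N\}\rfloor$.
2. Form the empirical distribution $\widehat P$ of the $N$ response patterns on the subtest of order $q$.
3. Minimize the total variation distance between $\widehat P$ and $P_q(\mathbf A',\boldsymbol\mu',G')$ over all triples obeying (B2), and return the matrix $\widehat{\mathbf A}$ of a minimizer.

A minimizer exists by compactness. The procedure uses neither $\Gamma$ nor $h$. We make no claim about its running time.

### 4.3 Error Analysis

The main step is a converse to Theorem 1. We state it uniformly over a neighborhood of $\mathbf A$, so that it covers both matrices in Corollary 2.

**Theorem 4 (Stability).** *For almost every $\mathbf A$ and all $q\ge L$, the following holds. Let $(\widetilde{\mathbf A},\boldsymbol\mu,G)$ and $(\mathbf A',\boldsymbol\mu',G')$ obey (B2), with $\|\widetilde{\mathbf A}-\mathbf A\|_\infty\le q^{-h}$ and $\operatorname{Cov}(G)\succeq\gamma\mathbf I$. If their response distributions on the subtest of order $q$ are at total variation distance $\eta$, then*

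$$E(\mathbf A',\widetilde{\mathbf A})\le e^{Lq}\eta+\exp\Big(-\frac{q^h}{L\log q}\Big).$$

Let $\mathcal R_{N,Q}$ be the minimax expected error over all $\widetilde{\mathbf A}$ with $\|\widetilde{\mathbf A}-\mathbf A\|_\infty\le Q^{-h}$ and all $\boldsymbol\mu$ and $\mathbf C$, subject to (B2) and (B3).

**Theorem 5 (The exponent is the Hall ratio).** *Assume (B1)–(B4) and the logit link. For almost every $\mathbf A$ and all $N,Q\ge L$,*

$$\exp(-LQ^h\log^4Q)\ \le\ \mathcal R_{N,Q}\ \le\ N^{-\frac12+\frac{L}{\log\log N}}+\exp\Big(-\frac{Q^h}{L\log Q}\Big).$$

*The estimator of Section 4.2 attains the upper bound.*

Appendix D proves Theorems 4 and 5. A threshold follows by substitution. Fix $\epsilon>0$ and let $N,Q\to\infty$.

- If $Q\ge(\log N)^{1/h+\epsilon}$, then $\mathcal R_{N,Q}\le N^{-1/2+o(1)}$.
- If $Q\le(\log N)^{1/h-\epsilon}$, then $\mathcal R_{N,Q}\ge N^{-o(1)}$, so no polynomial rate is possible.

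### 4.4 Related Work on Estimation with Long Tests

Douglas (2001) established asymptotic identifiability of nonparametric item response models as the test grows. For structured latent factor models, Chen et al. (2020) obtained the rate $\min(N,Q)^{-1/2}$, which is optimal for the full matrix of logits. Theorem 5 shows that the tag–concept matrix can be estimated far more accurately than the logits, even with fewer than $\log N$ questions.

In panel data, Bonhomme (2012) removes the nuisance through exact moment conditions. Dhaene and Weidner (2023) use approximate ones, aiming at a bias of any fixed polynomial order in the panel length. Chernozhukov et al. (2013) give bounds on average effects that shrink exponentially in that length. Since $h>1$, our floor shrinks faster than any exponential. We are not aware of earlier matching bounds for the tag model.

## 5. Examples

**Dense and disjoint graphs.** If every tag is linked to every concept, then $h=M/K$. For $M>K$, adding tags thus lowers the floor, although it adds unknowns. If the concepts have disjoint sets of tags, then $h$ is the size of the smallest set. More tags for the other concepts leave the exponent unchanged.

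**An algebra test.** Section 6.2.3 of Lan et al. (2013) reports the following tags.

| Concept | Tags |
|---|---|
| 1 | fractions, solving equations, arithmetic |
| 2 | plotting functions, system of equations, simplifying expressions |
| 3 | geometry, simplifying expressions, trigonometry |
| 4 | simplifying expressions, trigonometry, plotting functions |
| 5 | trigonometry, slope, solving equations |

Each concept has three tags, and the whole graph has $9/5$ tags per concept. Neither number is the exponent. Concepts 2, 3, and 4 together involve only five tags and form the bottleneck, so $h=5/3$. For almost all weights on this graph, the threshold is $Q=(\log N)^{3/5+o(1)}$. Our results are asymptotic and give no numerical bound for the original 34 questions.

**Exceptional weights.** The words "almost every" cannot be dropped. If $\mathbf A$ is rational and has rank $K$, then the response distribution on a long enough subtest determines its column space exactly, as in the Rasch model. We verify this at the end of Appendix D.

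## 6. Related Work on the Proof Techniques

Writing response probabilities as moments of a tilted measure goes back at least to Cressie and Holland (1983).

The ratio $M/K$ is familiar from auxiliary functions in transcendental number theory (Waldschmidt, 1981). Lemma 6 is a Khintchine–Groshev type statement for matrices with a prescribed zero pattern. Aka et al. (2018) give a general theory of such exponents, and we include a direct proof for our case.

Lemma 7 adapts the peak-function method of Ingham (1936) to real exponentials. Lemma 8 combines norming sets (Jetter et al., 1999) with the localization of weighted polynomials (Mhaskar and Saff, 1985).

## 7. Conclusions

For the logit link, redundant tags, and almost all weights, no class size makes tag analysis exact. The attainable accuracy is set by the number of responses per learner and by the group of concepts with the fewest tags per concept. Under our coverage assumption, fewer than $\log N$ questions already suffice for nearly parametric accuracy.

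Two questions remain open. We have not determined the exponent for the probit link, where tag counts are in general no longer sufficient statistics. We also do not know whether an algorithm as simple as SPARFA-M can attain the upper bound.

## Appendix A. Arithmetic of the Tag–Concept Matrix

We use Khinchine's flatness theorem (see Barvinok, 2002, Chapter VII). It provides a constant $\omega$, depending only on $M$, such that every convex body in $\mathbb R^M$ that misses $\mathbb Z^M$ satisfies $\max\mathbf p^T\mathbf x-\min\mathbf p^T\mathbf x\le\omega$ for some $\mathbf p\in\mathbb Z^M\setminus\{\mathbf 0\}$. The extrema are taken over the body.

Let $\mathbf A_*$ be the submatrix of $\mathbf A$ with rows $\mathcal N$ and columns $S_*$.

**Lemma 6 (Separation and covering).** *Almost every $\mathbf A$ has the following properties.*

*(a) It has rank $K$ after the deletion of any one row.*

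*(b) For $q\ge L$, every non-zero $\mathbf n\in\mathbb Z^{\mathcal N}$ with $\|\mathbf n\|_\infty\le q$ satisfies $\|\mathbf A_*^T\mathbf n\|\ge q^{1-h}/(L\log^2q)$.*

*(c) For $s\ge L$ and every $\mathbf x\in\mathbb R^M$, some $\mathbf n\in\mathbb Z^M$ satisfies $\|\mathbf n-\mathbf x\|\le s$ and $\|\mathbf A^T(\mathbf n-\mathbf x)\|\le Ls^{1-h}\log^2s$.*

**Proof.** Draw the entries on $\Gamma$ independently and uniformly from $[0,1]$. In the probability bounds below, $L$ depends only on $\Gamma$.

Summation by parts gives the following fact. If $x_1\ge\dots\ge x_t\ge1$ and $a_1+\dots+a_k\ge hk$ for every $k\le t$, then

$$\prod_kx_k^{a_k}\ge\prod_kx_k^h.\tag{2}$$

If instead every partial sum is at most $hk$, the inequality is reversed.

*(a)* After one tag is deleted, every set $S$ still has at least $|S|$ neighbors. Hall's theorem gives a matching that covers the concepts, and the corresponding minor is a non-zero polynomial in the entries.

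*(b)* Let $q$ be a power of two and put $\varepsilon=q^{1-h}/\log^2q$. Given $\mathbf n\ne\mathbf 0$ and $k\in S_*$, let $r_k$ be the largest $|n_m|$ over the tags of $k$, rounded up to a power of two if it is non-zero. Label the concepts with $r_k>0$ as $1,\dots,t$, in decreasing order of $r_k$. Note that $t\ge1$. The columns are independent, so

$$\Pr(\|\mathbf A_*^T\mathbf n\|_\infty\le\varepsilon)\le\prod_{k\le t}\frac{4\varepsilon}{r_k}.$$

We next count the vectors $\mathbf n$ with given $(r_k)$. We have $n_m=0$ unless all neighbors of $m$ in $S_*$ lie in $\{1,\dots,t\}$. Among such tags, let $a_k$ count those whose last neighbor is $k$. Each of them has $|n_m|\le r_k$. Moreover,

$$a_1+\dots+a_k=|\Gamma(S_*)|-|\Gamma(S_*\setminus\{1,\dots,k\})|\le hk.$$

By the reversed form of (2), there are at most $3^M\prod_{k\le t}r_k^h$ such vectors.

Since $h>1$, the sums over the powers of two $r_k\le q$ are geometric. The total failure probability is therefore at most $L\sum_{t=1}^K(\varepsilon q^{h-1})^t\le L/\log^2q$. This is summable over powers of two. The Borel–Cantelli lemma proves (b) for these $q$, and rounding up proves it for all large $q$.

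*(c)* For a large integer $\ell$, put $\tau=2^{-\ell}$ and $R=\tau^{1-h}/\ell^2$. Call $\ell$ *bad* if

$$\|\mathbf A\boldsymbol\xi-\mathbf p\|\le\tau\quad\text{for some }\mathbf p\in\mathbb Z^M\setminus\{\mathbf 0\}\text{ and some }\boldsymbol\xi\in\mathbb R^K\text{ with }\|\boldsymbol\xi\|\le R.$$

Let $X$ be the set of $\boldsymbol\xi$ with $1/(4K)\le\|\boldsymbol\xi\|_\infty\le2R$ for which every coordinate of $\mathbf A\boldsymbol\xi$ is within $(K+1)\tau$ of an integer. A witness to badness has $\|\boldsymbol\xi\|_\infty\ge1/(2K)$, and the cube of radius $\tau$ around it lies in $X$. Thus $\operatorname{vol}X\ge\tau^K$ when $\ell$ is bad.

Fix $\boldsymbol\xi$ and put $x_k=\max\{1,\min(|\xi_k|,1)/\tau\}$. If tag $m$ is adjacent to $k$, then coordinate $m$ meets its condition with probability at most $L/x_k$. Order the $x_k$ decreasingly, and assign each non-isolated tag to its first neighbor. The first $k$ concepts receive at least $hk$ tags. Independence of the rows and (2) give

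$$\Pr(\boldsymbol\xi\in X)\le L\prod_kx_k^{-h}.$$

The integral of $x_k^{-h}$ over $|\xi_k|\le2R$ is at most $L(\tau+R\tau^h)\le L\tau$. Over $1/(4K)\le|\xi_k|\le2R$ it is at most $LR\tau^h=L\tau/\ell^2$, and at least one coordinate lies in this range. Hence $\mathbb E\operatorname{vol}X\le L\tau^K/\ell^2$. By Markov's inequality and Borel–Cantelli, only finitely many $\ell$ are bad, almost surely.

Given a large $s$, choose $\ell$ with $\omega/s\le\tau<2\omega/s$, and put $\varepsilon=\omega/R\le Ls^{1-h}\log^2s$. On the ellipsoid $\|\mathbf v\|^2/s^2+\|\mathbf A^T\mathbf v\|^2/\varepsilon^2\le1$, the maximum of $\mathbf p^T\mathbf v$ equals

$$\min_{\boldsymbol\xi}\big(s^2\|\mathbf p-\mathbf A\boldsymbol\xi\|^2+\varepsilon^2\|\boldsymbol\xi\|^2\big)^{1/2}.$$

If the translate of this ellipsoid by $\mathbf x$ missed $\mathbb Z^M$, the flatness theorem would make $\ell$ bad. ∎

From now on, $\mathbf A$ satisfies Lemma 6 and its entries on $\Gamma$ lie in $(0,1)$.

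We also use two classical facts about a real polynomial $P$ of degree at most $D$ (Borwein and Erdélyi, 1995).

- *Chebyshev's bound.* For real $|x|\ge1$, we have $|P(x)|\le(2|x|)^D\max_{[-1,1]}|P|$.
- *Bernstein's inequality.* If $|P|\le1$ on the Euclidean ball of radius $\rho$, then $\|\nabla P(\mathbf x)\|\le D/\sqrt{\rho^2-\|\mathbf x\|^2}$ in its interior. The multivariate form follows by restricting to chords.

## Appendix B. Proofs of Theorem 1 and Corollary 2

**Lemma 7 (Prescribing exponential moments).** *Let $q$ be large. Consider at most $(q+1)^M$ points $\boldsymbol\sigma_{\mathbf n}\in\mathbb R^t$, where $t\le K$, of norm at most $Lq$ and with mutual distances at least $\varepsilon=q^{1-h}/(L\log^2q)$. For any real numbers $r_{\mathbf n}$ there is a function $f$, supported in $[-1,1]^t$ and linear in $(r_{\mathbf n})$, such that*

$$\int e^{\boldsymbol\sigma_{\mathbf n}^T\mathbf u}f(\mathbf u)\,d\mathbf u=r_{\mathbf n}\ \text{ for all }\mathbf n,\qquad\sup|f|\le\exp(Lq^h\log^4q)\max_{\mathbf n}|r_{\mathbf n}|.$$

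**Proof.** Let $\rho=Lq$ bound the diameter of the points, and let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Define

$$p(\mathbf v)=\frac{\mathsf T_D\big(1+(\varepsilon^2-\|\mathbf v\|^2)/\rho^2\big)}{\mathsf T_D(1+\varepsilon^2/\rho^2)}.$$

Then $p(\mathbf 0)=1$. For $0\le x\le1/2$ we have $\mathsf T_D(1+x^2)\ge\frac12(1+\sqrt2x)^D\ge\frac12e^{Dx}$. Hence $|p(\mathbf v)|\le2e^{-D\varepsilon/\rho}$ whenever $\varepsilon\le\|\mathbf v\|\le\rho$. The degree of $p$ is $2D$, and the absolute values of its coefficients sum to at most $L^D$.

Let $\beta$ be the probability density proportional to $\prod_k(1-q^2u_k^2)_+^{2D+1}$. It has $2D$ continuous derivatives and is supported in $[-1/q,1/q]^t$. Put

$$f_{\mathbf n}(\mathbf u)=e^{-\boldsymbol\sigma_{\mathbf n}^T\mathbf u}\,[p(-\nabla)\beta](\mathbf u).$$

Integration by parts gives

$$H_{\mathbf n',\mathbf n}:=\int e^{\boldsymbol\sigma_{\mathbf n'}^T\mathbf u}f_{\mathbf n}\,d\mathbf u=p(\boldsymbol\sigma_{\mathbf n'}-\boldsymbol\sigma_{\mathbf n})\int e^{(\boldsymbol\sigma_{\mathbf n'}-\boldsymbol\sigma_{\mathbf n})^T\mathbf u}\beta\,d\mathbf u.$$

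The diagonal entries of $H$ equal one. The others are at most $Le^{-D\varepsilon/\rho}$ in absolute value, because the exponent in the last integral is bounded on the support of $\beta$.

Take $D=\lceil L(\rho/\varepsilon)\log q\rceil\le Lq^h\log^3q$, with the constant large enough that the absolute off-diagonal row sums are at most $1/2$. Then $H\boldsymbol\lambda=\mathbf r$ has a unique solution, and $\|\boldsymbol\lambda\|_\infty\le2\|\mathbf r\|_\infty$. Set $f=\sum_{\mathbf n}\lambda_{\mathbf n}f_{\mathbf n}$.

The normalizing constant of $\beta$ is at most $(LqD)^t$. Expanding the product shows that all derivatives of $\beta$ of order at most $2D$ are bounded by $(LqD)^{LD}$. Thus $\sup|f_{\mathbf n}|\le e^{LD\log q}$, and the claim follows. ∎

**Proof of Theorem 1.** The learners are independent, so it suffices to treat one learner who answers a set $J$ of at most $q$ questions. A response pattern $\mathbf y$ has tag counts $\mathbf n(\mathbf y)=\sum_{i\in J}y_i\mathbf t_i\in\{0,\dots,q\}^M$, and

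$$\Pr(\mathbf y\mid\mathbf c)=e^{\sum_{i\in J}\mu_iy_i}\,\frac{e^{\mathbf n(\mathbf y)^T\mathbf A\mathbf c}}{Z_{\mathbf A}(\mathbf c)},\qquad Z_{\mathbf A}(\mathbf c)=\prod_{i\in J}\big(1+e^{\mathbf t_i^T\mathbf A\mathbf c+\mu_i}\big)\in[1,e^{Lq}].\tag{3}$$

Write $\mathbf c=(\mathbf u,\mathbf w)$, where $\mathbf u$ contains the coordinates in $S_*$. Outside $\mathcal N$, the coordinates of $\mathbf A\mathbf c$ and $\mathbf A'\mathbf c$ coincide and depend only on $\mathbf w$. For $\mathbf n\in\{0,\dots,q\}^{\mathcal N}$, put

$$\varphi_{\mathbf n}(\mathbf c)=e^{\mathbf n^T(\mathbf A\mathbf c)_{\mathcal N}}/Z_{\mathbf A}(\mathbf c),$$

and define $\varphi'_{\mathbf n}$ from $\mathbf A'$ in the same way. By (3), it suffices to find $g'$ close to $g$ with

$$\int\varphi'_{\mathbf n}\,g'\,d\mathbf u=\int\varphi_{\mathbf n}\,g\,d\mathbf u\qquad\text{for all }\mathbf n\text{ and }\mathbf w.\tag{4}$$

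Let $\delta=\|\mathbf A'-\mathbf A\|_\infty$, so that $|\varphi_{\mathbf n}-\varphi'_{\mathbf n}|\le\delta e^{Lq}$ on the cube. We can write

$$\varphi'_{\mathbf n}(\mathbf c)=a_{\mathbf n}(\mathbf w)\,e^{\boldsymbol\sigma_{\mathbf n}^T\mathbf u}/Z_{\mathbf A'}(\mathbf c),\qquad\boldsymbol\sigma_{\mathbf n}=\mathbf A_*'^T\mathbf n,\qquad a_{\mathbf n}(\mathbf w)\ge e^{-Lq}.$$

The points $\boldsymbol\sigma_{\mathbf n}$ are within $Lq\delta$ of the points $\mathbf A_*^T\mathbf n$. By Lemma 6(b), they satisfy the hypothesis of Lemma 7. Let $f_{\mathbf w}$ be the function that this lemma provides for

$$r_{\mathbf n}(\mathbf w)=a_{\mathbf n}(\mathbf w)^{-1}\int(\varphi_{\mathbf n}-\varphi'_{\mathbf n})\,g\,d\mathbf u .$$

Then $g'(\mathbf c)=g(\mathbf c)+Z_{\mathbf A'}(\mathbf c)f_{\mathbf w}(\mathbf u)$ is measurable, is supported in the cube, and satisfies (4). Moreover,

$$|g'-g|\le\delta\exp(Lq^h\log^4q).$$

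If the constant in the theorem is large enough, this is at most $e^{-q}g$ on the cube, so $g'\ge0$. Summing the matched pattern probabilities over $\mathbf y$ shows that $\int g'=1$. ∎

**Proof of Corollary 2.** Choose an edge $(m,k)$ with $k\in S_*$. Form $\mathbf A'$ by increasing $A_{m,k}$ by the radius $\delta$ in Theorem 1. By Lemma 6(a), the coordinate vector $\mathbf e_m$ is not in the column space of $\mathbf A$. Since

$$(\Pi_{\mathbf A'}-\Pi_{\mathbf A})\mathbf A'\mathbf e_k=\delta(\mathbf I-\Pi_{\mathbf A})\mathbf e_m,$$

we have $E(\mathbf A',\mathbf A)\ge\delta/L$.

An estimator has the same distribution in the two experiments of Section 3.1. By the triangle inequality, in one of them its error is at least $\delta/(2L)$ with probability at least $1/2$.

The covariance of $g$ is $b^2\mathbf I/3\succeq\mathbf I/3$. For large $N$ and $q$, a variance bound shows that (B3) holds with probability at least $9/10$ in both experiments. Some fixed $\mathbf C$ satisfying (B2) and (B3) therefore gives error at least $\delta/(2L)$ with probability at least $2/5$. ∎

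## Appendix C. Proof of Theorem 3

Let $k$ be the chosen concept. Write $u=c_k$, fix the other coordinates $\mathbf w$, and define

$$\psi_{\mathbf n}(u)=\prod_{m\in\Gamma(\{k\})}\Phi\big((\mathbf A\mathbf c)_m\big)^{n_m},\qquad\mathbf n\in\{0,\dots,q\}^d.$$

Define $\psi'_{\mathbf n}$ likewise from $\mathbf A'$. Each pattern probability is a linear combination of these functions, with coefficients that do not depend on $u$ and are the same for both matrices. It therefore suffices to establish (4) with $\psi$ in place of $\varphi$. All bounds below are uniform in $\mathbf w$.

Let $f=\sum_{\mathbf n}\lambda_{\mathbf n}\psi_{\mathbf n}$ with $\|\boldsymbol\lambda\|_\infty=1$. We first bound $f$ from below.

*A dominant term.* Put $s_{\mathbf n}=\sum_mn_mA_{m,k}^2$. Apply Lemma 6(b) to the graph with one concept and $d\ge2$ tags, using the squared weights. For almost every $\mathbf A$, the numbers $s_{\mathbf n}$ are separated by $\varepsilon=q^{1-d}/(L\log^2q)$.

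Since $\Phi'(z)/\Phi(z)=-z+O(1)$ for $z\le0$, for large $\tau$ we have

$$\frac{d}{d\tau}\log\psi_{\mathbf n}(-\tau)=-\tau s_{\mathbf n}+O(q).$$

Take $\tau_0=Lq/\varepsilon$ with a large constant. Among the indices with $\lambda_{\mathbf n}\ne0$, the difference of any two functions $\log|\lambda_{\mathbf n}\psi_{\mathbf n}(-\tau)|$ is then monotone on $[\tau_0,2\tau_0]$, with absolute slope at least $\tau_0\varepsilon/2$.

Each term is therefore the largest on an interval, possibly empty. One of these intervals has length at least $\tau_0/(q+1)^d$. At its midpoint $\tau$, the largest term exceeds every other by a factor of at least

$$\exp\Big(\frac{\tau_0^2\varepsilon}{4(q+1)^d}\Big)\ge e^{q/L}\ge2(q+1)^d.$$

It follows that $|f(-\tau)|\ge\frac12\min_{\mathbf n}\psi_{\mathbf n}(-\tau)\ge\exp(-Lq\tau_0^2)$.

*Return to the unit interval.* The function $f$ is entire, with $|f(u)|\le\exp(Lq(1+|u|^2))$. Let $P$ be its Taylor polynomial of degree $D$ at zero. Cauchy's estimate on $|u|=8\tau_0$ gives

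$$|f(u)-P(u)|\le e^{Lq\tau_0^2}\big(|u|/(8\tau_0)\big)^D\qquad\text{for }|u|\le2\tau_0.$$

Applying Chebyshev's bound to $P$, we obtain

$$|f(-\tau)|\le(4\tau_0)^D\max_{[-1,1]}|f|+2^{1-D}e^{Lq\tau_0^2}.$$

Choose $D$ to be a large constant multiple of $q\tau_0^2$, rounded up. Then $\max_{[-1,1]}|f|\ge\exp(-Lq^{2d+1}\log^5q)$.

*The correction.* On the real line, $f$ has Lipschitz constant at most $q^L$. Hence the Gram matrix of the $\psi_{\mathbf n}$ on $[-1,1]$ has least eigenvalue at least $\zeta=\exp(-Lq^{2d+1}\log^5q)$.

Let $\delta=\exp(-q^{2d+2})$. Since $|\psi'_{\mathbf n}-\psi_{\mathbf n}|\le Lq\delta$ on the cube, the Gram matrix of the $\psi'_{\mathbf n}$ has least eigenvalue at least $\zeta/2$. We can therefore satisfy (4) by adding to $g$ a linear combination of the $\psi'_{\mathbf n}$, restricted to $u\in[-1,1]$. The correction is at most $q^L\delta/\zeta\le e^{-q}g$ in absolute value. As before, the result is a probability density. ∎

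## Appendix D. Proofs of Theorems 4 and 5

Put $\mathbf B=\mathbf T_0\widetilde{\mathbf A}$, and let $V\subset\mathbb R^M$ be its column space. For large $q$, the least singular value of $\mathbf B$ is at least $1/L$. Write $\mathbf x=\mathbf x_V+\mathbf x_\perp$ for the orthogonal decomposition along $V$.

### D.1 Prerequisites

**Lemma 8 (Sampling on the lattice).** *For $L\le r\le q$ there is an integer $D$ with $r^h/(L\log^2r)\le D\le Lr^h$ and the following property. Let $F$ be a real polynomial of degree at most $D$ in $\mathbf x_V$ and at most $2$ in $\mathbf x_\perp$. Then every derivative of $F$ of order at most two at the origin is bounded by*

$$r^L\max\{|F(\mathbf n)|:\mathbf n\in\mathbb Z^M,\ \|\mathbf n\|\le r\}.$$

**Proof.** Put $\rho=r/2$ and $s=\theta\rho$, where the constant $\theta\le1/4$ is chosen below. We claim that every $\mathbf x$ has an integer neighbor $\mathbf n$ with

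$$\|\mathbf n-\mathbf x\|\le s,\qquad\|(\mathbf n-\mathbf x)_V\|\le\varepsilon:=Ls^{1-h}\log^2s.\tag{5}$$

Let $\Delta=|\det\mathbf T_0|$. Apply Lemma 6(c), with radius $s/L$, to the point $\mathbf T_0^T\mathbf x/\Delta$. If $\mathbf n'$ is the resulting integer vector, then $\mathbf n=\Delta\mathbf T_0^{-T}\mathbf n'$ is integral. It satisfies the first inequality, and $\|\mathbf A^T\mathbf T_0^T(\mathbf n-\mathbf x)\|\le Ls^{1-h}\log^2s$. Replacing $\mathbf A$ by $\widetilde{\mathbf A}$ adds at most $Lsq^{-h}\le Ls^{1-h}$. The singular value bound on $\mathbf B$ now gives (5).

Assume that $F\ne0$, and consider

$$H(\mathbf x)=F(\mathbf x)\big(1-\|\mathbf x_V\|^2/\rho^2\big)^{10D}$$

on the cylinder $\|\mathbf x_V\|,\|\mathbf x_\perp\|\le\rho$. Scale $F$ so that the maximum of $|H|$ there is one, and let $\mathbf x^*$ attain it.

Where $\|\mathbf x_V\|\le\rho/4$, we have $|F|\le(16/15)^{10D}$. Chebyshev's bound, along lines with $\mathbf x_\perp$ fixed, gives $|F|\le8^D(16/15)^{10D}$ on the whole cylinder. Where $\|\mathbf x_V\|\ge\rho/2$, it follows that $|H|\le(8(4/5)^{10})^D<1$. Hence $\|\mathbf x^*_V\|\le\rho/2$.

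Apply (5) to $\mathbf x^*_V+(1-\theta)\mathbf x^*_\perp$. The resulting point $\mathbf n$ lies in the cylinder, so $\|\mathbf n\|\le r$, and it has $\|\mathbf n_V\|\le3\rho/4$.

On the segment from $\mathbf x^*$ to $\mathbf n$, Bernstein's inequality bounds the gradient of $H$ along $V$ by $LD/\rho$. The gradient perpendicular to $V$ is at most $L/\rho$, because $H$ is quadratic in those directions. Thus

$$|F(\mathbf n)|\ge|H(\mathbf n)|\ge1-L_0D\varepsilon/\rho-L_0\theta$$

for a constant $L_0\ge1$ that depends only on $M$. Take $\theta=1/(4L_0)$ and $D=\lfloor\rho/(4L_0\varepsilon)\rfloor$. Then $|F(\mathbf n)|\ge1/2$.

Finally, apply Bernstein's inequality twice on balls centered at the origin. This bounds the derivatives of $H$ of order at most two at the origin by $LD^2$. At that point the weight has value one, zero gradient, and Hessian $O(D/\rho^2)$. The same bound therefore holds for $F$. ∎

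### D.2 Proof of Theorem 4

We may assume that $\eta\le e^{-q}$, since otherwise the claim is trivial.

**Step 1: Aligning the difficulties.** Index the subtest questions by $(m,i)$, where $m$ is a row of $\mathbf T_0$ and $i\le2q$. Put $a_m=\mu'_{m,1}-\mu_{m,1}$ and define

$$\mathbf z=\mathbf B\mathbf c\quad(\mathbf c\sim G),\qquad\mathbf z'=\mathbf T_0\mathbf A'\mathbf c'+\mathbf a\quad(\mathbf c'\sim G').$$

Choose a constant $\rho_0$ such that both vectors have norm at most $\rho_0-1$. Let $V'$ be the column space of $\mathbf T_0\mathbf A'$, and put

$$\delta=\max\{\operatorname{dist}(\mathbf x,V):\mathbf x\in\mathbf a+V',\ \|\mathbf x\|\le\rho_0\}.$$

Let $\bar{\mathbf z}$ be the mean of $\mathbf z'$. For a unit vector $\mathbf v\in V'$, both $\bar{\mathbf z}$ and $\bar{\mathbf z}+\mathbf v$ are within $\delta$ of $V$, so $\operatorname{dist}(\mathbf v,V)\le2\delta$. If $\dim V'=K$, applying $\mathbf T_0^{-1}$ gives

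$$E(\mathbf A',\widetilde{\mathbf A})\le L\delta.\tag{6}$$

For $r\le q$, consider the questions with $i\le2r$. The two response distributions on them differ by at most $\eta$, and each gives every pattern probability at least $e^{-Lr}$.

Compare the pattern in which only $(m,i)$ is correct with the pattern in which only $(m,1)$ is correct. The ratio of their probabilities is $e^{\mu_{m,i}-\mu_{m,1}}$ in the first model and $e^{\mu'_{m,i}-\mu'_{m,1}}$ in the second. Hence $|\mu'_{m,i}-a_m-\mu_{m,i}|\le e^{Lr}\eta$.

Define the *channel of order $r$* to take an input $\mathbf x\in\mathbb R^M$ and answer each question $(m,i)$ with $i\le2r$ correctly with probability $\Phi(x_m+\mu_{m,i})$, independently. We have shown that

$$\text{its outputs on }\mathbf z\text{ and }\mathbf z'\text{ are within }e^{Lr}\eta\text{ in total variation.}\tag{7}$$

**Step 2: From moments to subspaces.** The $K$ non-zero eigenvalues of $\operatorname{Cov}(\mathbf z)$ are at least a constant $\lambda>0$. Suppose for now that

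$$\operatorname{Cov}(\mathbf z')\text{ has }K\text{ eigenvalues that are at least }\lambda/2.\tag{8}$$

Then its range is $V'$, and $\dim V'=K$.

Let $\nu$ and $\nu'$ be reweightings of the distributions of $\mathbf z$ and $\mathbf z'$ by a bounded weight that is at least $w>0$. Suppose that their moments of orders zero, one, and two differ by at most $\zeta$. We claim that

$$\delta\le L\zeta/w.\tag{9}$$

Choose a unit vector $\mathbf v\perp V$ for which $|\mathbf v^T\mathbf x|$ attains the value $\delta$ on the set defining $\delta$. On $\mathbf a+V'$, the function $\mathbf v^T\mathbf x$ coincides with

$$\ell(\mathbf x)=\mathbf v^T\bar{\mathbf z}+(\Pi_{V'}\mathbf v)^T(\mathbf x-\bar{\mathbf z}).$$

The coefficients of $\ell$ are at most $L\delta$ in absolute value. Also $\delta\le|\mathbf v^T\bar{\mathbf z}|+2\rho_0\|\Pi_{V'}\mathbf v\|$, so (8) gives $\mathbb E\,\ell(\mathbf z')^2\ge\delta^2/L$.

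The quadratic polynomial $(\mathbf v^T\mathbf x)\ell(\mathbf x)$ vanishes on $V$, so its $\nu$-integral is zero. Its $\nu'$-integral is thus at most $L\delta\zeta$. That integral is also at least $w\delta^2/L$, which proves (9).

**Step 3: A rough bound.** Use the channel of a fixed order $r_0$. The proportion of correct answers in group $m$ has conditional mean $\frac1{2r_0}\sum_i\Phi(x_m+\mu_{m,i})$ and conditional variance at most $1/r_0$. This mean has derivative at least $1/L$ on $[-\rho_0,\rho_0]$. Inverting it, with truncation to that interval, estimates the input with mean error at most $Lr_0^{-1/2}$.

The estimate is the same bounded function of the responses for both inputs. By (7), the first two moments of $\mathbf z$ and $\mathbf z'$ therefore differ by at most

$$Lr_0^{-1/2}+e^{Lr_0-q}.$$

Given any constant $\delta_0>0$, take $r_0$ large and then $q$ large. Weyl's eigenvalue inequality gives (8), and (9) with weight one gives $\delta\le\delta_0$.

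**Step 4: A fine bound.** Let $L\le r\le q$. Obtain $\nu$ and $\nu'$ by reweighting with

$$\frac{e^{r\sum_mx_m}}{\prod_m\prod_{i\le2r}(1+e^{x_m+\mu_{m,i}})},$$

which lies in $[e^{-Lr},e^{Lr}]$ on both supports. Every $\mathbf n\in\{-r,\dots,r\}^M$ corresponds to a pattern with $r+n_m$ correct answers in group $m$. The formula for pattern probabilities and (7) give

$$\Big|\int e^{\mathbf n^T\mathbf x}\,d(\nu-\nu')(\mathbf x)\Big|\le e^{Lr}\eta.\tag{10}$$

Take $D$ from Lemma 8, and let $\exp_D$ be the Taylor polynomial of the exponential of degree $D$. Define

$$F(\mathbf y)=\int\exp_D(\mathbf y_V^T\mathbf x)\,\exp_2(\mathbf y_\perp^T\mathbf x)\,d(\nu-\nu')(\mathbf x).$$

This polynomial has the degrees allowed in Lemma 8. Its derivatives of order at most two at the origin are exactly the corresponding moments of $\nu-\nu'$.

For $\|\mathbf n\|\le r$ and $\mathbf x$ in either support, we have $|\mathbf n_V^T\mathbf x|\le Lr$ and $|\mathbf n_\perp^T\mathbf x|\le r\delta$. Taylor's theorem and (10) show that, for integer $\mathbf n$,

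$$|F(\mathbf n)|\le e^{Lr}\big(\eta+\delta^3+(Lr/D)^D\big).$$

Since $h>1$, the last term is at most $\exp(-r^h/(L\log r))$. By Lemma 8 and (9), there is a constant $L_1$, independent of $\delta_0$, such that

$$\delta\le e^{L_1r}\big(\eta+\delta^3+e^{-\Lambda(r)}\big)\quad\text{for }L_1\le r\le q,\qquad\Lambda(r)=\frac{r^h}{L_1\log r}.\tag{11}$$

**Step 5: Choosing the order.** We may assume that $\delta>0$. Put $r_\delta=\lfloor\log(1/\delta)/L_1\rfloor$. Because $\Lambda(r)/r\to\infty$, we can fix $\delta_0\le1/4$ so small that $\delta\le\delta_0$ implies $r_\delta\ge L_1$ and $e^{-\Lambda(r_\delta)}\le\delta^3$.

Apply (11) with $r=\min(q,r_\delta)$. Then $e^{L_1r}\le1/\delta$, so the cubic term contributes at most $\delta/4$. If $r<q$, the last term also contributes at most $\delta/4$. In either case,

$$\delta\le2e^{L_1q}\big(\eta+e^{-\Lambda(q)}\big).$$

Together with (6) and $\Lambda(q)/q\to\infty$, this proves the theorem. ∎

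### D.3 Proof of Theorem 5

The lower bound is Corollary 2 with $q=Q$.

For the upper bound, take $q$ as in Section 4.2 and let $G$ be the empirical distribution of the columns of $\mathbf C$. Then $\mathbb E\widehat P=P:=P_q(\widetilde{\mathbf A},\boldsymbol\mu,G)$. The learners respond independently, so $\operatorname{Var}\widehat P(\mathbf y)\le P(\mathbf y)/N$ for each of the $2^{2Mq}$ patterns. By Cauchy–Schwarz, the expected total variation distance between $\widehat P$ and $P$ is at most $2^{Mq}/\sqrt N$.

The fitted distribution is at most twice as far from $P$ as $\widehat P$ is. Theorem 4 therefore gives

$$\mathbb E\,E(\widehat{\mathbf A},\widetilde{\mathbf A})\le e^{Lq}N^{-1/2}+\exp\big(-q^h/(L\log q)\big).$$

The first term is at most $N^{-1/2+L/\log\log N}$. If $q=\lfloor\kappa'Q\rfloor$, the second has the stated form. Otherwise it is at most $1/N$ for large $N$, because $h>1$. ∎

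### D.4 Rational Weights

Let $\widetilde{\mathbf A}$ be a fixed rational matrix of rank $K$, and suppose that $\eta=0$. Steps 1–3 and identity (10) use no arithmetic property of the weights, so they still apply.

The space $V^\perp$ has a basis of integer vectors. For each such vector $\mathbf n$, take $r\ge2\|\mathbf n\|_\infty$. Then (10) gives

$$\int(e^{\mathbf n^T\mathbf x}-1)^2\,d\nu'=\int(e^{\mathbf n^T\mathbf x}-1)^2\,d\nu=0.$$

Thus $\mathbf z'\in V$ almost surely once $q$ is large. By (8), $V'=V$, as claimed in Section 5.
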